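# Fair Principal Components Beyond Two Groups: Strong Duality in High-Dimensional Gaussian Models, and Where It Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Matakos, Ciaperoni and Mannila compute fair principal components one at a time through a concave dual problem. They prove strong duality for two groups and leave the case of more groups open. We settle it in two random models, for any fixed number of components, as the dimension $n$ grows.

First, take a fixed number of groups with arbitrary bounded covariance matrices, perturbed by symmetric Gaussian noise. If no mixture of the groups has a spectral outlier, then with probability tending to one the duality gap is exactly zero and the dual returns the unique global optimum.

Second, take $k$ groups of $m\ge n$ standard Gaussian rows each, with $k$ and $m$ polynomially bounded in $n$. The probability of strong duality for the first component is $\mathbb P(\alpha_1-\alpha_2>k/n^{1/3})+o(1)$, where $\alpha_1>\alpha_2$ are the top points of the Airy$_1$ process. For $k=o(\sqrt n)$ we also determine the size of the gap at and above this threshold, and show that with high probability all groups incur exactly the same loss.

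## 1 Introduction

Min-max fair PCA looks for a low-dimensional representation that serves the worst-off group as well as possible [15, 16]. Matakos, Ciaperoni and Mannila [11] build such a representation from a sequence of *fair principal components*, so that the solutions of different ranks are nested. Each component solves a non-convex problem on the sphere. Their method solves the concave dual instead, and outputs the leading eigenvector of the resulting mixture of group covariance matrices.

The method is justified when the duality gap is zero. This always holds for two groups, and it can fail for three [16]. The experiments in [11], on real and on Gaussian data, nevertheless show small gaps. The first two limitations listed there are that neither optimality nor equal losses are guaranteed beyond two groups.

The obstacle is a repeated top eigenvalue at the optimal mixture. Noise makes the spectrum of any *fixed* mixture simple. However, the dual minimizes the top eigenvalue over all mixtures, and this pushes eigenvalues together [12]. We show that in high dimension the push is usually too weak, and for Gaussian data we find the number of groups at which it becomes strong enough.

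Our contributions are as follows. All of them concern a fixed number of components and $n\to\infty$.

- We prove strong duality, with high probability, for any fixed number of different groups under Gaussian noise, provided no mixture has an outlier (Theorem 5.1). The covariance matrices need not commute. If their mixtures have enough eigenvalues near the top, every fixed noise level suffices.
- For the Gaussian data model of [11], with at least $n$ rows per group, we show that strong duality ends at $k\asymp n^{1/3}$ groups. We find the limiting probability of strong duality and the limiting law of the gap (Theorem 6.1).
- In the same model, with $k=o(\sqrt n)$, we show that with high probability each fair principal component gives all $k$ groups the same loss, even when strong duality fails.

Section 2 reviews related work and Section 3 gives the background. Section 4 outlines the analysis. Sections 5 and 6 state the results, Section 7 discusses limitations, and Section 8 concludes. Full proofs are in the appendix.

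## 2 Related Work

**Min-Max Fair PCA.** The problem is due to Samadi et al. [15]. Tantipongpipat et al. [16] show that its semidefinite relaxation is exact for two groups and has solutions with $O(\sqrt k)$ extra dimensions in general. They also give a three-group instance with a gap, and prove that the rank-one problem is NP-hard when $k$ is part of the input. Ordered bases are studied in [11] and by Fries et al. [8].

**Random Semidefinite Relaxations.** Burer and Ye [4] prove exactness for a class of random quadratic programs with many more variables than constraints. Wang and Kılınç-Karzan [18] study exactness and near-exactness for random and semi-random programs with a fixed number of Gaussian constraints. We know of no earlier work that finds the critical number of constraints or the law at the threshold.

Esfandiari and Hajiaghayi [7] study relaxations over correlation matrices with orthogonally invariant random costs. For Gaussian costs the optimal rank has order $n^{2/5}$, and the solution follows an explicit allocation over the spectrum. The allocation in Theorem 6.1(c) is of a similar kind, but it involves finitely many eigenvalues and remains random in the limit.

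**Random Matrices.** We use edge universality and rigidity as black boxes [1, 2, 10, 14]. Lemma 5.2 rests on a weak form of *eigenstate thermalization*: a deterministic matrix looks scalar on a few neighbouring eigenvectors. Sharp forms are known at the edge for Wigner matrices [5] and in the bulk for deformed Wigner matrices [6]. We need the edge of a deformed matrix, and we derive what we need from eigenvalue universality alone.

## 3 Preliminaries

**Notation.** Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$, and $C|_F$ is the compression of $C$ to a subspace $F$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For matrices $C_1,\dots,C_k$ we put $C(\mu)=\sum_i\mu_iC_i$. "With high probability" (w.h.p.) means with probability tending to one.

**Fair Principal Components.** Let $C_1,\dots,C_k$ be symmetric $n\times n$ matrices. For data matrices $A_i$, we have $C_i=A_i^\top A_i$. At step $j$, put
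$$F_j=\{v_1,\dots,v_{j-1}\}^\perp,\qquad s_i=\lambda_1(C_i|_{F_j}),\qquad h_i(v)=s_i-v^\top C_iv .$$
The $j$-th fair principal component $v_j$ is any minimizer of $\max_ih_i(v)$ over unit vectors $v\in F_j$. The dual problem maximizes
$$g(\mu)=\mu^\top s-\lambda_1(C(\mu)|_{F_j})$$
over the probability simplex. Its value is that of the semidefinite relaxation, which minimizes $\max_i(s_i-\langle C_i,X\rangle)$ over $X\succeq0$ of trace one on $F_j$.

We write $\Gamma_j\ge0$ for the duality gap. We call step $j$ **certified** if the top eigenvalue of $C(\mu)|_{F_j}$ is simple at every dual optimum $\mu$. The following standard property holds for any offsets $s$.

**Property 1.** *Suppose the top eigenvalue at a dual optimum $\mu$ is simple, with unit eigenvector $v$. Then the duality gap is zero, $\pm v$ are the only primal optima, and all groups with $\mu_i>0$ have the same loss.*

Indeed, $g$ is differentiable at $\mu$ with gradient $(h_i(v))_i$. Optimality gives $h_i(v)=\max_lh_l(v)=g(\mu)$ whenever $\mu_i>0$. Every unit $v'\ne\pm v$ has $\sum_i\mu_ih_i(v')>g(\mu)$.

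**The Spectral Edge.** A GOE matrix $G$ has density proportional to $\exp(-\frac n4\operatorname{tr}G^2)$. The Airy$_1$ points $\alpha_1>\alpha_2>\cdots$ are the limits in law of $n^{2/3}(\lambda_l(G)-2)$. Their differences have no atoms, and $-\alpha_l$ grows like $l^{2/3}$.

**Definition 3.1.** For $\varepsilon\in(0,1)$, a symmetric matrix $B$ is *$\varepsilon$-regular* if
$$\|B\|\le1/\varepsilon\qquad\text{and}\qquad\tfrac1n\operatorname{tr}(\lambda_1(B)+\varepsilon-B)^{-2}\ge1 .$$

This is our no-outlier condition: the top of the spectrum of $B$ is heavy enough that no eigenvalue of $B+G$ detaches from it. Define
$$\mathsf e(B)=\min_{\zeta>\lambda_1(B)}\Big\{\zeta+\tfrac1n\operatorname{tr}(\zeta-B)^{-1}\Big\},\qquad\gamma(B)=\Big(\tfrac1n\operatorname{tr}(\zeta_B-B)^{-3}\Big)^{-1/3},$$
where $\zeta_B$ is the minimizer.

If $B$ is $\varepsilon$-regular, then $\varepsilon\le\zeta_B-\lambda_1(B)\le1$ and $\varepsilon^{1/3}\le\gamma(B)\le1$. Every matrix within $\varepsilon/4$ of $B$ is $\varepsilon/2$-regular. By the implicit function theorem, $\mathsf e$ and $\gamma$ are smooth there. Their derivatives in directions of bounded norm are bounded uniformly in $n$.

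**Fact 1** ([1, Theorem 2.11]; see also [10]). *If $B=B_n$ is $\varepsilon$-regular for a fixed $\varepsilon$, then $\gamma(B)\,n^{2/3}(\lambda_l(B+G)-\mathsf e(B))\Rightarrow\alpha_l$, jointly for finitely many $l$.*

The lower bound on $\zeta_B-\lambda_1(B)$ supplies the boundedness assumption (G) of [1]. The edge and slope defined there agree with $\mathsf e$ and $\gamma$ up to $O(1/n)$.

**Fact 2.** *Let $A$ be an $M\times n$ standard Gaussian matrix with $n\le M\le n^{O(1)}$. Put $\lambda_l=\lambda_l(A^\top A)$ and $\lambda_\pm=(\sqrt M\pm\sqrt n)^2$.*

1. [14, Theorem 1.4] *Jointly for finitely many $l$, $(Mn)^{1/6}(\sqrt M+\sqrt n)^{-4/3}(\lambda_l-\lambda_+)\Rightarrow\alpha_l$.*
2. [2, Theorem 2.10] *Let $\bar\lambda_l$ be the point above which the density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$ has mass $l$. For each fixed $\epsilon>0$, outside an event of superpolynomially small probability,*
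$$|\lambda_l-\bar\lambda_l|\le\sqrt{Mn}\;n^{-2/3+\epsilon}\min(l,n+1-l)^{-1/3}$$
*for all $l\le n/2$, and for all $l$ if $M\ge2n$.*

We use Bernstein's inequality, nets, and concentration on the orthogonal group as in [17].

## 4 Overview of the Analysis

By Property 1, the question is whether the dual can close the gap between the two largest eigenvalues. For a matrix whose spectrum has width of order one, that gap has order $n^{-2/3}$.

A change of the weights can lower the top eigenvalue relative to the second. It also raises the whole edge of the spectrum, at second order, through the interaction with the other eigenvalues. With $k$ Gaussian groups, the best trade-off narrows the gap by an amount of order $k/n$. The two scales meet at $k\asymp n^{1/3}$.

For standard Gaussian data, rotation invariance lets us make this computation exact. For different groups there is no such invariance. There we show instead that the top of the spectrum is essentially frozen over the whole region in which the dual optimum can lie.

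## 5 A Fixed Number of Different Groups

**Theorem 5.1.** *Fix $k$, $d$ and $\varepsilon$. Let $C_i=\sigma_i(B_i+G_i)$, where $\sigma_i\in[\varepsilon,1/\varepsilon]$ and the symmetric matrices $B_i$ are deterministic, and the $G_i$ are independent GOE matrices. Suppose that $B(u)$ is $\varepsilon$-regular for every unit vector $u\ge0$.*

*Then w.h.p. steps $1,\dots,d$ are all certified. In particular $\Gamma_1=\dots=\Gamma_d=0$, and at each step the leading eigenvector at any dual optimum is the unique fair principal component, up to sign.*

The main tool is a stability statement for the edge of a deformed GOE matrix. It allows perturbations of norm $n^{-1/3}$, far larger than the gaps that they preserve.

**Lemma 5.2.** *Fix $\varepsilon$, $p$, $R$ and $l$. Let $B$ be $\varepsilon$-regular, and let $K_1,\dots,K_p$ be deterministic symmetric matrices of bounded norm. Consider $B+G+n^{-1/3}K(\tau)$ for $\tau\in[-R,R]^p$. The oscillation over $\tau$ of $n^{2/3}(\lambda_l-\lambda_{l+1})$ tends to zero in probability. So does the oscillation of the projection onto the $l$-th eigenvector.*

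**Proof Sketch.** Given the eigenvalues, the eigenvectors follow Haar measure tilted toward $B$. If the tilt were visible at the edge, scaling up $B$ would widen the gaps on average, contrary to Fact 1. So the top eigenvectors form an almost uniform frame of their span. This forces every $K_i$ to look scalar on them, which gives the lemma. The theorem follows because the dual optimum lies within $O_P(n^{-1/3})$ of a deterministic point. Appendix A has the details.

**Corollary 5.3.** *For fixed $k$ and $d$, the conclusion of Theorem 5.1 holds in both of the following cases.*

1. *$C_i=S_i+\sigma G_i$ for any fixed $\sigma>0$, where the $S_i$ are deterministic, have bounded norm, and satisfy the following condition for some $c_0>0$ and $\beta<2$. For each fixed $x\in(0,1)$ and all large $n$, every mixture $S(\mu)$ has at least $c_0x^\beta n$ eigenvalues within $x$ of its largest one.*
2. *$C_i=A_i^\top A_i$, where the groups are independent and $A_i$ has $m_i$ independent rows with law $N(0,I+\sqrt{n/m_i}\,B_i)$. Here the $B_i$ are as in Theorem 5.1, the ratios $m_i/m_{i'}$ are bounded, and $m_i/n^3\to\infty$.*

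In case 1, square-root edges correspond to $\beta=3/2$. Covariance matrices of stationary time series with Lipschitz spectral densities satisfy the condition with $\beta=1$, by Szegő's theorem.

**Regularity cannot be dropped.** Let $x_1,x_2,x_3$ be unit vectors in a plane, at angles $0^\circ$, $60^\circ$ and $120^\circ$ (compare the example in [16]). For $C_i=x_ix_i^\top$ the primal value is $3/4$ and the dual value is $1/2$. Adding $\sigma G_i$ changes each value by at most $(4+o_P(1))\sigma$. Hence $\Gamma_1\ge1/4-9\sigma$ w.h.p., and small noise alone does not make the optimal top eigenvalue simple.

## 6 A Growing Number of Gaussian Groups

We now take the synthetic model of [11] and let $k$ grow. Centering each group only replaces $m$ by $m-1$ below. For $0=x_1\le x_2\le\cdots$, define
$$\Psi(x)=\sup_p\Big\{\tfrac12(1-|p|^2)-\sum_lp_lx_l\Big\},$$
where $p$ ranges over probability vectors. Note that $\Psi(x)=0$ if and only if $x_2\ge1$.

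**Theorem 6.1.** *Let $A_1,\dots,A_k$ be independent $m\times n$ standard Gaussian matrices, with $n\le m\le n^{O(1)}$ and $2\le k\le n^{O(1)}$. Let $C_i=A_i^\top A_i$, fix $d$, and let $n\to\infty$.*

*(a) $\mathbb P(\Gamma_1=0)=\mathbb P(\alpha_1-\alpha_2>k/n^{1/3})+o(1)$.*

*(b) Suppose $k/n^{1/3}\to c\in[0,\infty)$. Then w.h.p. each step $j\le d$ is either certified or has $\Gamma_j>0$, and*
$$\big(\mathbf 1\{\Gamma_j=0\}\big)_{j\le d}\Rightarrow\big(\mathbf 1\{\alpha_j-\alpha_{j+1}>c\}\big)_{j\le d}.$$

*(c) Suppose $k/n^{1/3}\to c\in(0,\infty)$. Then, jointly for $j\le d$,*
$$\sqrt{\frac n{km}}\;\Gamma_j\Rightarrow\Psi\Big(0,\frac{\alpha_j-\alpha_{j+1}}c,\frac{\alpha_j-\alpha_{j+2}}c,\dots\Big).$$
*If $k/n^{1/3}\to\infty$ and $k=o(\sqrt n)$, the limit is $1/2$.*

*(d) If $k=o(\sqrt n)$, then w.h.p. $h_1(v_j)=\dots=h_k(v_j)$ at every step $j\le d$.*

So the dual method is w.h.p. exact for $k=o(n^{1/3})$ groups, and strong duality fails w.h.p. once $k/n^{1/3}\to\infty$. In this model, part (d) extends the equality of incremental errors in [11] from two groups to $o(\sqrt n)$ groups.

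**Proof Sketch.** We diagonalize the pooled covariance matrix and eliminate all but its top eigenvectors by completing a square, as in a Schur complement. After rescaling, the dual becomes the maximization of $-\langle D,X\rangle-\frac12\|X\|_F^2$ over $X\succeq0$ of trace one, where $D$ lists the distances to the top eigenvalue. The primal becomes the same problem with $X$ of rank one. Their difference is $\Psi$. Appendix B has the details.

## 7 Limitations

The results are asymptotic, come without rates, and cover a fixed number of components. Both proofs use Gaussianity. Theorem 5.1 excludes a few strong spikes above the noise, which real data often have, and the example in Section 5 shows that it can fail there. The threshold $n^{1/3}$ is proved only for standard Gaussian groups of equal size. We give no exact algorithm above the threshold.

## 8 Conclusion

In the two models studied here, the two-group guarantee for fair principal components extends to many groups. It holds w.h.p. for any fixed number of noisy groups without spectral outliers, and for $o(n^{1/3})$ standard Gaussian groups. At the threshold, a single gap in the pooled spectrum decides whether a component is certified.

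# Appendix

## A Proofs for Section 5

### A.1 Proof of Lemma 5.2

Add the direction $K_0=B$. From each $K_i$, $0\le i\le p$, subtract the multiple of $I$ that makes the derivative of $\mathsf e$ at $B$ in direction $K_i$ vanish. This changes neither gaps nor eigenvectors. Put
$$Q=[-R,R]^{p+1},\qquad B_\tau=B+n^{-1/3}\sum_{i=0}^p\tau_iK_i .$$
Let $a_l(\tau)$ and $w_l(\tau)$ be the eigenvalues and unit eigenvectors, with independent random signs, of
$$\mathcal H(\tau)=n^{2/3}\big(B_\tau+G-\mathsf e(B)I\big).$$

We may pass to a subsequence along which $\gamma(B)\to\gamma$. For bounded $\tau$ we have $\mathsf e(B_\tau)=\mathsf e(B)+O(n^{-2/3})$ and $\gamma(B_\tau)\to\gamma$. So Fact 1 gives, along every bounded deterministic sequence $\tau$,
$$a_l=O_P(1),\qquad a_l-a_{l'}\Rightarrow(\alpha_l-\alpha_{l'})/\gamma.\tag{1}$$

**Step 1: an a priori bound.** Let $\bar a=1+\max a_1(\tau)$, with the maximum over $[-R-1,R+1]^{p+1}$. By convexity it is attained at a vertex, so $\bar a=O_P(1)$.

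For $\tau\in Q$ put $\beta^i_{lb}=n^{1/3}w_l^\top K_iw_b$. In the basis $(w_b)$, the matrix $\mathcal H(\tau\pm e_i)$ is $\operatorname{diag}(a_b)\pm\beta^i$. Hence $\pm\beta^i\preceq N:=\operatorname{diag}(\bar a-a_b)$. Every row of $N^{-1/2}\beta^iN^{-1/2}$ therefore has length at most one:
$$\sum_b\frac{(\beta^i_{lb})^2}{\bar a-a_b}\le\bar a-a_l.\tag{2}$$

Almost surely the spectrum is simple for almost every $\tau$, and there $\partial_ia_l=\beta^i_{ll}$. By (2), the partial derivatives of $\log(\bar a-a_l)$ are bounded by one. So for fixed $l$, both $\sup_Q(\bar a-a_l)$ and the Lipschitz constant of $a_l$ on $Q$ are $O_P(1)$.

From now on, $\tau$ is uniform on $Q$ and independent of $G$.

**Step 2: the mean looks scalar at the edge.** Put $Y_{lb}=n^{1/3}w_l^\top B_\tau w_b$. The density of $H=B_\tau+G$ is proportional to $\exp(-\frac n4\operatorname{tr}H^2+\frac n2\operatorname{tr}B_\tau H)$. So, given $\tau$ and the eigenvalues, the eigenvectors have density proportional to
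$$\exp\Big(\tfrac12\sum_ba_bY_{bb}\Big)\tag{3}$$
with respect to Haar measure.

Fix $l<l'$ and put
$$\Delta=a_l-a_{l'},\qquad\xi=Y_{ll}-Y_{l'l'},\qquad\varrho=(\xi^2+4Y_{ll'}^2)^{1/2}.$$
Condition also on all eigenvectors other than $w_l$ and $w_{l'}$. This fixes $\varrho$. By (3), $\xi=\varrho\cos\vartheta$, where the angle $\vartheta$ has density proportional to $\exp(\Delta\varrho\cos\vartheta/4)$. The conditional mean of $\xi$ is therefore $\varrho\,\psi(\Delta\varrho/4)$, where
$$\psi(x)=\frac{\int_0^{2\pi}\cos\vartheta\;e^{x\cos\vartheta}\,d\vartheta}{\int_0^{2\pi}e^{x\cos\vartheta}\,d\vartheta}.$$
The function $\psi$ is strictly increasing, and $\psi(0)=0$.

Up to a multiple of $I$, we have $B_\tau=K_0+n^{-1/3}\sum_i\tau_iK_i$. Hence $\xi=(e_0+n^{-1/3}\tau)\cdot\nabla\Delta$. By (1), the Lipschitz function $\phi(\tau)=\mathbb E_G\,e^{-\Delta(\tau)}$ converges uniformly on $Q$ to a constant. The divergence theorem, applied to $\phi$ minus that constant, gives
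$$\mathbb E\big[e^{-\Delta}\varrho\,\psi(\Delta\varrho/4)\big]=\mathbb E[e^{-\Delta}\xi]=-\frac1{|Q|}\int_Q(e_0+n^{-1/3}\tau)\cdot\nabla\phi\,d\tau\to0 .$$
The variable in the first expectation is nonnegative, and $\Delta$ converges in law to a positive finite variable. So $\varrho\to0$ in probability.

Consequently, for each fixed $J$, the traceless part of $(Y_{lb})_{l,b\le J}$ has norm $o_P(1)$.

**Step 3: every direction looks scalar at the edge.** Condition on $\tau$, the eigenvalues, and the $w_b$ with $b>J$. The trace of $(Y_{lb})_{l,b\le J}$ and the norm of its traceless part do not depend on the remaining frame $(w_1,\dots,w_J)$. By (3) and Step 2, this frame has density $1+o_P(1)$, uniformly, with respect to Haar measure.

Fix $i$ and let $\beta=(\beta^i_{lb})_{l,b\le J}$. It follows that $\beta$ is within $o(1)$ in total variation of $O^\top\beta O$, where $O$ is an independent Haar matrix. Using exchangeability and then (2), for any $\eta>0$,
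$$\begin{aligned}\mathbb P(|\beta_{12}|>\eta)&=\mathbb E\,\frac{\#\{2\le b\le J:|\beta_{1b}|>\eta\}}{J-1}+o(1)\\&\le\mathbb E\min\Big\{1,\frac{(\bar a-a_1)(\bar a-a_J)}{\eta^2(J-1)}\Big\}+o(1).\end{aligned}$$
Let $n\to\infty$ and then $J\to\infty$. Since $\alpha_J/J\to0$, (1) gives $\beta_{12}=o_P(1)$.

In $O^\top\beta O$, all off-diagonal entries and all half-differences of distinct diagonal entries have the same law. So for fixed $l\ne b$,
$$\beta^i_{lb}=o_P(1),\qquad\beta^i_{ll}-\beta^i_{bb}=o_P(1).\tag{4}$$

**Step 4: uniformity.** Suppose functions on $Q$ have bounded Lipschitz constants and their gradients tend to zero in measure. Then the gradients tend to zero in every $L^q$ with $q<\infty$, and by Morrey's inequality the oscillations tend to zero.

By Step 1, (4) and Fubini's theorem, this applies in probability to $a_l-a_{l+1}$. That proves the first claim. With (1), it also shows that $\sup_Q(a_l-a_{l+1})^{-1}=O_P(1)$ for every fixed $l$.

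For the projections, first-order perturbation theory gives
$$\|\partial_i(w_lw_l^\top)\|_F^2=2\sum_{b\ne l}\frac{(\beta^i_{lb})^2}{(a_l-a_b)^2}.$$
By (2) and the bound on the gaps, this is $O_P(1)$ uniformly on $Q$. At the random point $\tau$, the terms with $b\le J$ are $o_P(1)$ by (4). For $J>l$, (2) bounds the contribution of the other terms by
$$\frac{2(\bar a-a_l)(\bar a-a_J)}{(a_l-a_J)^2},$$
which is small in probability when $J$ is large. So the same argument applies to $w_lw_l^\top$. ∎

### A.2 Proof of Theorem 5.1

Use the weights $u_i=\sigma_i\mu_i$, which range over $\mathcal S=\{u\ge0:\sum_iu_i/\sigma_i=1\}$. Then $C(\mu)=H(u):=B(u)+G(u)$, and $G(u)/|u|$ is a GOE matrix. By Fact 1, for deterministic $u$ in or near $\mathcal S$ and fixed $l$,
$$\lambda_l(H(u))=\bar{\mathsf e}(u)+O_P(n^{-2/3}),\tag{5}$$
where
$$\bar{\mathsf e}(u)=|u|\,\mathsf e\big(B(u)/|u|\big)=\min_\zeta f(\zeta,u),\qquad f(\zeta,u)=\zeta+\frac{|u|^2}n\operatorname{tr}(\zeta-B(u))^{-1}.$$

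**The deterministic dual is strongly concave.** Put $V=(\zeta-B(u))^{-1}$. For a direction $(\dot\zeta,\dot u)$, put $Z=V^{1/2}(\dot\zeta-B(\dot u))V^{1/2}$. The second derivative of $f$ in this direction is
$$\frac2n\sum_i\operatorname{tr}\big[V(\dot u_iI-u_iZ)^2\big]\ \ge\ \frac2n\operatorname{tr}V\cdot\operatorname{dist}(\dot u,\mathbb Ru)^2 .$$
At the minimizing $\zeta$, the quantity $\frac1n\operatorname{tr}V$ is bounded below. If $\dot u$ is tangent to $\mathcal S$, then $\operatorname{dist}(\dot u,\mathbb Ru)\gtrsim|\dot u|$. So $\bar{\mathsf e}$ is strongly convex on $\mathcal S$, uniformly in $n$.

Let $u_0$ maximize $g_0(u)=\sum_iu_i\,\mathsf e(B_i)-\bar{\mathsf e}(u)$ over $\mathcal S$. For some constant $c_0>0$,
$$g_0(u)\le g_0(u_0)-c_0|u-u_0|^2\qquad(u\in\mathcal S).\tag{6}$$

**The dual optima are close to $u_0$.** Take any $\rho_n\to0$ with $\rho_nn^{1/3}\to\infty$. Pass to a subsequence along which the Hessian of $\bar{\mathsf e}$ at $u_0$ converges. For fixed $l$, the functions
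$$\tau\mapsto\rho_n^{-2}\sum_{b\le l}\Big[\lambda_b(H(u_0+\rho_n\tau))-\bar{\mathsf e}(u_0)-\rho_n\nabla\bar{\mathsf e}(u_0)\cdot\tau\Big]$$
are convex. By (5) they converge pointwise in probability to $l/2$ times the quadratic form of the limiting Hessian. For convex functions, such convergence is uniform on compact sets [13].

Taking differences in $l$, we get $\lambda_l(H(u))=\bar{\mathsf e}(u)+o_P(\rho_n^2)$ uniformly on $|u-u_0|\le\rho_n$.

By interlacing, $\lambda_j(C)\le\lambda_1(C|_{F_j})\le\lambda_1(C)$ for any $C$ and any $F_j$. So at each step $j\le d$, the dual objective equals $g_0+o_P(\rho_n^2)$ on this ball. By (6) and concavity, w.h.p. all dual optima lie in the ball. Since $\rho_n$ was arbitrary, they lie within $O_P(n^{-1/3})$ of $u_0$.

**The top eigenvalue is simple.** Put $\hat u=u_0/|u_0|$. Each dual optimum is a multiple of $\hat u+t$, with $t\perp\hat u$ and $|t|=O_P(n^{-1/3})$. The multiplier is $|u_0|+o_P(1)$.

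Let $t_1,\dots,t_{k-1}$ be an orthonormal basis of $\hat u^\perp$. The matrices $K_i=H(t_i)$ are independent of $G(\hat u)$ and w.h.p. have bounded norm. Condition on them and apply Lemma 5.2 to $B(\hat u)+G(\hat u)$, whose eigenvectors we call $w_l$.

Let $\lambda_l'$ and $w_l'$ be the eigenvalues and eigenvectors of $H(u)$ at a dual optimum $u$. Uniformly over the dual optima of steps $1,\dots,d$, and for $l\le d$, we obtain
$$w_l'=\pm w_l+o_P(1),\qquad(\lambda'_l-\lambda'_{l+1})^{-1}=O_P(n^{2/3}),\qquad\lambda_1'-\lambda'_{d+1}=O_P(n^{-2/3}).$$

Assume inductively that $v_l=\pm w_l+o_P(1)$ for $l<j$, and let $u$ be a dual optimum of step $j$. Every unit $v\in F_j$ is almost orthogonal to $w_1',\dots,w'_{j-1}$, so
$$v^\top H(u)v\le\lambda'_{j+1}+(\lambda'_j-\lambda'_{j+1})(v^\top w_j')^2+o_P(n^{-2/3}).$$
Interlacing gives $\lambda_1(H(u)|_{F_j})\ge\lambda_j'$. Hence every unit vector in the top eigenspace of $H(u)|_{F_j}$ satisfies $(v^\top w_j')^2=1-o_P(1)$.

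That eigenspace is therefore w.h.p. one-dimensional, and step $j$ is certified. Property 1 gives $v_j=\pm w_j+o_P(1)$, which completes the induction. ∎

### A.3 Proof of Corollary 5.3

In case 1, take $B_i=S_i/\sigma$ and $x=\sigma\varepsilon/\sqrt k$. For a unit vector $u\ge0$, at least $c_0x^\beta n$ eigenvalues of $B(u)$ lie within $\varepsilon$ of the top. The normalized trace in Definition 3.1 is then at least $c_0x^\beta/(2\varepsilon)^2$. This exceeds one for small $\varepsilon$, because $\beta<2$.

In case 2, a standard Wishart matrix with $m_i\gg n^3$ degrees of freedom is within $o(1)$ in total variation of $m_iI+\sqrt{m_in}\,G_i$ [3, 9]. Let $\Sigma_i$ be the row covariance. We may therefore replace $C_i$ by
$$m_iI+\sqrt{m_in}\,\big(B_i+\Sigma_i^{1/2}G_i\Sigma_i^{1/2}\big).$$
In an eigenbasis of $\Sigma_i$, the conjugation multiplies the variances of $O(n^2)$ independent Gaussian entries by $1+O(\sqrt{n/m_i})$. Removing it costs relative entropy $O(n^3/m_i)=o(1)$. Multiples of $I$ and a common scale factor do not affect the problem, so Theorem 5.1 applies. ∎

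## B Proof of Theorem 6.1

Put $M=km$ and $\eta=10^{-3}$. By passing to subsequences, we may assume that $n/M$ converges, that $k/n^{1/3}\to c\in[0,\infty]$, and that one of three cases holds:

- **Case I:** $k=o(\sqrt n)$.
- **Case II:** $n^{0.4}\le k\le n^{1-\eta}$.
- **Case III:** $k>n^{1-\eta}$.

Case I gives (b), (c), (d), and hence (a) in its range. In Cases II and III it remains to show that $\Gamma_1>0$ w.h.p.

### B.1 Normalization

Stack the $A_i$ and use the right singular vectors as coordinates. The stacked matrix is then $U\Lambda^{1/2}$, with $\Lambda=\operatorname{diag}(\lambda_l)$. The $M\times n$ matrix $U$ is a Haar frame independent of $\Lambda$, with row blocks $U_i$.

Let $\Pi$ be the projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. For $t\perp\mathbf 1$, put
$$T(t)=\operatorname{diag}(t_1I_m,\dots,t_kI_m),\qquad Z(t)=\frac M{\sqrt m}\,U^\top T(t)U .$$
Set $(\kappa,\chi)=(k,1)$ if $c>0$, and $(\kappa,\chi)=(n^{1/3},0)$ if $c=0$. Thus $k/\kappa\to\chi$. Define
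$$\theta=\frac{\lambda_1\kappa}{\sqrt{Mn}},\qquad\rho=\sqrt{\frac{k\kappa}n},\qquad\delta_l=\frac{\lambda_1-\lambda_l}\theta,\qquad D=\operatorname{diag}(\delta_l),$$
$$L=\Lambda/\lambda_1,\qquad W(t)=\kappa^{-1/2}L^{1/2}Z(t)L^{1/2},\qquad b=(\rho/\theta)\,\Pi s .$$

Write $k\mu=\mathbf 1+\rho t$, so that $t$ ranges over $\mathcal T=\{t\perp\mathbf 1:\mathbf 1+\rho t\ge0\}$. Then $kC(\mu)=\lambda_1I+\theta(-D+W(t))$.

For a symmetric matrix $K$, put $H_K(t)=-D+K+W(t)$. With $F=F_j$, define
$$\mathsf P_K=\max_{v\in F,\,|v|=1}\ \min_{t\in\mathcal T}\big[v^\top H_K(t)v-b^\top t\big],\qquad\mathsf D_K=\min_{t\in\mathcal T}\big[\lambda_1(H_K(t)|_F)-b^\top t\big].$$
For $K=0$ these are the rescaled primal and dual problems, and
$$\Gamma_j=(\theta/k)(\mathsf D_0-\mathsf P_0).\tag{7}$$
A nonzero $K$ adds $\theta K/k$ to every $C_i$ and leaves $s$ unchanged, so Property 1 still applies.

Let $r=\lceil\kappa n^{-1/4}\rceil$ in Case I, and $r=\min(n,\lceil kn^{-\eta/4}\rceil)$ otherwise. Let $E$ be the span of the first $r$ coordinates. The subscript $\perp$ refers to $E^\perp$. In Cases I and II we have $n^{0.01}\le r=o(\kappa)$ and $k\le\kappa=o(n)$. In Case I also $r^2=o(\kappa)$ and $\rho\to0$.

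**Spectral estimates.** By Fact 2(1), for fixed $l$,
$$\kappa n^{-1/3}\big(1+\sqrt{n/M}\big)^{2/3}\delta_l\Rightarrow\alpha_1-\alpha_l.\tag{8}$$
By Fact 2(2), w.h.p. and uniformly in $l\ge n^{0.01}$,
$$\lambda_1-\lambda_l=(1+o(1))(\lambda_+-\bar\lambda_l)\asymp\sqrt{Mn}\,(l/n)^{2/3},\qquad\delta_l\asymp l^{2/3}n^{1/3}/\kappa.\tag{9}$$
Also $\lambda_l\asymp M$ for all $l$.

In Cases I and II it follows that $\Delta:=\delta_{r+1}\to\infty$ and $L|_E=I+o(1)$. Moreover,
$$\sum_{l>r}\frac{\lambda_l}{\lambda_1-\lambda_l}=\frac{1+o(1)}{2\pi}\int_{\lambda_-}^{\lambda_+}\sqrt{\frac{x-\lambda_-}{\lambda_+-x}}\,dx=(1+o(1))\sqrt{Mn}.$$
So the weights $\omega_l=L_{ll}/\delta_l$, for $l>r$, satisfy
$$\sum_{l>r}\omega_l=(1+o(1))\kappa,\qquad\max_{l>r}\omega_l=o(1).\tag{10}$$

Finally, apply Fact 2(2) to each group and use interlacing. W.h.p., at every step $j\le d$,
$$\max_i\big|s_i-(\sqrt m+\sqrt n)^2\big|\le\sqrt m\,n^{-1/7},\qquad\text{and hence}\qquad|b|=O(n^{-1/7}).\tag{11}$$

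### B.2 Estimates on the perturbation

For a symmetric matrix $X$ on $E$, define $W^*X\in\mathbf 1^\perp$ by $t^\top W^*X=\langle W(t),X\rangle$.

**Lemma B.1.** *In Cases I and II the following hold w.h.p., uniformly in $t\perp\mathbf 1$ and $x\in E$.*

1. $\|W(t)|_E\|=O(|t|)$.
2. $\|D_\perp^{-1/2}W(t)_{\perp\perp}D_\perp^{-1/2}\|=o(1)\,|t|$.
3. $|D_\perp^{-1/2}W(t)_{\perp E}\,x|=(1+o(1))\,|t|\,|x|$.
4. *In Case I, $|W^*X|^2=(2\chi+o(1))\|X\|_F^2$, uniformly in $X$.*

*Proof.* **Item 1.** Fix unit vectors $t$ and $y$. Then $Uy$ has the law of $\xi/|\xi|$, with $\xi$ standard Gaussian in $\mathbb R^M$. The matrix $T=T(t)$ has $\operatorname{tr}T=0$, $\|T\|_F=\sqrt m$ and $\|T\|\le1$.

Let $\kappa\le\ell\le n$, and recall that $n\le m$. By Bernstein's inequality and the lower tail of $|\xi|$, we have $|y^\top Z(t)y|=O(\sqrt\ell)$ except with probability $3e^{-7\ell}$.

Take $1/8$-nets for $t$ and for $y\in\mathbb R^\ell$. They contain at most $17^{k+\ell}\le e^{6\ell}$ pairs. So w.h.p., for all such $\ell$ and all $t$,
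$$\text{the leading }\ell\times\ell\text{ corner of }Z(t)\text{ has norm }O(\sqrt\ell\,|t|).\tag{12}$$
Taking $\ell=\lceil\kappa\rceil$ gives item 1.

**Item 2.** Split the indices above $r$ into blocks $(\ell_p,2\ell_p]$, where $\ell_p=2^pr$, and put $\Delta_p=\delta_{\ell_p+1}$. By (12), for $p\le q$, the $(p,q)$ block of the matrix in item 2 has squared norm
$$O\Big(|t|^2\,\frac{1+\ell_q/\kappa}{\Delta_p\Delta_q}\Big).$$
By (9), $\sum_p\Delta_p^{-1}=O(\Delta^{-1})$ and $\sum_q\ell_q/(\kappa\Delta_q)\asymp\sum_q(\ell_q/n)^{1/3}=O(1)$. Summing over blocks bounds the squared norm by $O(|t|^2/\Delta)$.

**Item 3.** Condition on $\Lambda$. Since $L|_E=I+o(1)$, it suffices to show that
$$\kappa^{-1}\sum_{l>r}\omega_l\,(Z(t)x)_l^2=1+o(1)$$
uniformly over unit $t$ and $x$.

Fix $t$ and $x$, and let $z$ be the component of $TUx$ orthogonal to the first $r$ columns of $U$. Given those columns, the others form a Haar frame in their orthogonal complement. So the left side can be written as
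$$\frac Mm|z|^2\cdot\frac M{|\xi|^2}\cdot\frac1\kappa\sum_{l>r}\omega_l\xi_l^2,$$
with $\xi=(\xi_{r+1},\dots,\xi_M)$ standard Gaussian. On the event (12),
$$\frac Mm|z|^2=\frac Mm|TUx|^2-O(\kappa/M).$$

Fix $\epsilon>0$. By Bernstein's inequality, $\frac Mm|TUx|^2$ and $M/|\xi|^2$ lie within $\epsilon$ of one, except with probability $\exp(-\Omega(m))$. By (10), the last factor does so except with probability $\exp(-\Omega(\kappa/\max_l\omega_l))$.

Both exponents are of larger order than $\kappa$, whereas $\epsilon$-nets for $t$ and $x$ contain $\exp(O(\kappa))$ pairs. The left side is the squared length of a bilinear function of $(t,x)$, so the estimate extends from the nets with error $O(\epsilon)$. As $\epsilon$ was arbitrary, item 3 follows.

**Item 4.** Write the first $r$ columns of $U$ as $N(N^\top N)^{-1/2}$, where $N$ is an $M\times r$ standard Gaussian matrix with row blocks $N_i$. Then $N^\top N/M=I+o(1)$ w.h.p. Put $Y_i=(N_i^\top N_i-mI)/\sqrt m$. We obtain
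$$W^*X=\kappa^{-1/2}\,\Pi\,(\langle Y_i,X'\rangle)_{i\le k},$$
where $X'$ is symmetric and $\|X'-X\|_F=o(1)\|X\|_F$.

The $Y_i$ are independent and centered, and $\mathbb E\langle Y_i,X\rangle^2=2\|X\|_F^2$. Since $kr^2=o(m)$, Markov's inequality shows that w.h.p. $\|Y_i\|_F^2\le m$ for all $i$.

For $\|X\|_F=1$, consider the truncated variable $\langle Y_i,X\rangle\mathbf 1\{\|Y_i\|_F^2\le m\}$. By Bernstein's inequality it is sub-Gaussian with an absolute constant, and its second moment is $2+o(1)$. The standard covariance estimate in dimension $r(r+1)/2$ now gives, w.h.p. and uniformly in such $X$,
$$\sum_i\langle Y_i,X\rangle^2=(2+o(1))k+O(r\sqrt k+r^2)=2k+o(\kappa).$$
The projection $\Pi$ removes at most $\|\sum_iY_i\|_F^2/k=O_P(r^2)=o_P(\kappa)$ from this sum. ∎

By Skorokhod's representation theorem, we may assume that (8) and all the estimates above hold almost surely as $n\to\infty$. Sections B.3 and B.4 are then deterministic.

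### B.3 Eliminating the bulk

Consider Cases I and II, and assume that $v_1,\dots,v_{j-1}$ lie within $o(1)$ of $E$. Put $E'=E\cap F$.

The space $F^\perp$ is the graph of a map of norm $o(1)$ from $E\ominus E'$ to $E^\perp$. Hence the vectors of $F$ are exactly the sums
$$v=x+z+y,\qquad x\in E',\quad y\in E^\perp,$$
where $z\in E\ominus E'$ is a linear function of $y$ with $|z|=o(1)|y|$. Define the energy of $v$ by
$$\mathcal E=|x|^2+x^\top Dx+y^\top Dy .$$

**Lemma B.2.** *Put $\zeta=D_\perp^{-1/2}W(t)_{\perp E}\,x$. Uniformly over $|t|\le2$, $\|K\|\le2$ and $v\in F$, we have $|v-x|^2=o(\mathcal E)$ and*
$$v^\top H_K(t)v=x^\top H_K(t)x+|t|^2|x|^2-|D^{1/2}y-\zeta|^2+o(\mathcal E).\tag{13}$$
*A unit vector with $v^\top H_K(t)v\ge-O(1)$ has $\mathcal E=O(1)$. For $l=1,2$,*
$$\lambda_l(H_K(t)|_F)=\lambda_l(H_K(t)|_{E'})+|t|^2+o(1).\tag{14}$$

*Proof.* Since $D|_E\preceq\Delta I$ and $D_\perp\succeq\Delta I$, the quantities $|y|^2$, $|z|^2$ and $z^\top Dz$ are all $o(\mathcal E)$.

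Expand the quadratic form. By Cauchy–Schwarz and items 1–3 of Lemma B.1, every term containing $z$ is $o(\mathcal E)$. So are $y^\top W(t)y$ and $v^\top Kv-x^\top Kx$. What remains is
$$x^\top H_K(t)x+2\zeta^\top D^{1/2}y-y^\top Dy .$$
Completing the square and using item 3 gives (13).

Since $|D^{1/2}y-\zeta|^2\ge\frac12y^\top Dy-|\zeta|^2$, equation (13) implies
$$v^\top H_K(t)v\le O(|v|^2)-\mathcal E/3 .$$
This proves the energy bound.

For (14), interlacing and (8) show that the top two eigenvalues of $H_K(t)|_{E'}$ are $O(1)$. Let $x$ range over the span of its top $l$ eigenvectors, and choose $y=D_\perp^{-1/2}\zeta$. This defines an $l$-dimensional subspace of $F$ on which $\mathcal E=O(|x|^2)$. By (13) and Courant–Fischer, we get "$\ge$" in (14).

It follows that the unit vectors in the span of the top $l$ eigenvectors of $H_K(t)|_F$ have bounded energy. On that span, $v\mapsto x$ is an isometry up to $o(1)$. Dropping the negative square in (13) and using Courant–Fischer again gives "$\le$". ∎

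### B.4 Case I

**The dual.** Let $\|K\|\le2$, and let $\nu_1^K\le\nu_2^K\le\cdots$ be the eigenvalues of $(D-K)|_{E'}$. We omit the superscript when $K=0$. Define
$$\psi_K=\min_p\Big\{\sum_lp_l\nu^K_l+\frac\chi2|p|^2\Big\},$$
where $p$ ranges over probability vectors.

For a minimizer $p$, the optimality conditions give a level $w$ with $\nu^K_l+\chi p_l=\max(w,\nu^K_l)$ for all $l$. They also give $\psi_K=w-\frac\chi2|p|^2$. If $\nu^K_2-\nu^K_1>\chi$, then $p=e_1$ and $w=\nu_1^K+\chi$. Otherwise $w\ge\nu_2^K$.

Let $X=\operatorname{diag}(p)$ in the corresponding eigenbasis, and put $t^\circ=-\frac12W^*X$. Item 4 of Lemma B.1 says that the map $X\mapsto W(W^*X)|_E$ is within $o(1)$ of $2\chi$ times the identity. Hence
$$|t^\circ|^2=\frac\chi2|p|^2+o(1),\qquad H_K(t^\circ)|_{E'}=-\operatorname{diag}\big(\max(w,\nu_l^K)\big)+o(1).\tag{15}$$

Put $\Phi(t)=\lambda_1(H_K(t)|_{E'})+|t|^2$. By (15), $\Phi(t^\circ)=-\psi_K+o(1)$. For every $t$,
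$$\Phi(t)\ge\langle H_K(t),X\rangle+|t|^2=-\psi_K+|t-t^\circ|^2+o(1).$$

The ball $|t|\le2$ lies in the interior of $\mathcal T$, because $\rho\to0$. On this ball the dual objective is $\Phi+o(1)$, by (11) and (14). The dual objective is convex and $|t^\circ|<1$, so all its minimizers lie within $o(1)$ of $t^\circ$.

In particular, every dual optimum has $\mu_i>0$ for all $i$. By (14), (15) and item 1 of Lemma B.1, we also have
$$\mathsf D_K=-\psi_K+o(1),\qquad(\lambda_1-\lambda_2)(H_K(t)|_F)=(\nu^K_2-\nu^K_1-\chi)_++o(1)\tag{16}$$
at every dual optimum $t$.

**The primal.** Take $K=2x_0x_0^\top$, where $x_0$ is a unit eigenvector of $D|_{E'}$ for $\nu_1$. By (16) this modified problem is certified. So
$$\mathsf P_0\ge\mathsf P_K-2=\mathsf D_K-2=-\nu_1-\chi/2+o(1).$$

Now let $v=x+z+y$ be optimal for $\mathsf P_0$. Taking $t=0$ shows that $v^\top H_0(0)v\ge\mathsf P_0\ge-O(1)$. So $v$ has bounded energy, and $|v-x|=o(1)$. Taking $t=-\frac12W^*(xx^\top)$ in (13) gives
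$$\mathsf P_0\le-x^\top Dx-\chi/2+o(1).$$
Since $x^\top Dx\ge\nu_1|x|^2$, the two bounds yield
$$\mathsf P_0=-\nu_1-\chi/2+o(1),\qquad x^\top Dx=\nu_1+o(1).\tag{17}$$
In particular $v_j$ lies within $o(1)$ of $E$. By induction, the assumption of Section B.3 holds at every step $j\le d$.

**Proof of (d).** Take $K=2v_jv_j^\top$. Then $v_j$ is also optimal for $\mathsf P_K$. By (17), $\nu_1^K\le\nu_1-2+o(1)$, and by interlacing $\nu_2^K\ge\nu_1$.

By (16) the modified problem is certified, and all its dual weights are positive. Property 1 shows that all modified losses are equal at $v_j$. The modification shifts every group's loss by the same amount, so the original losses are equal too.

**Proof of (b) and (c).** If $c>0$, then $\theta/k=(1+o(1))\sqrt{km/n}$. So (7), (16) and (17) give
$$\sqrt{n/(km)}\;\Gamma_j=\Psi\big((\nu_l-\nu_1)_l\big)+o(1).\tag{18}$$

By interlacing, $0\le\nu_l\le\delta_{j+l-1}$. If $c=\infty$, then (8) shows that each fixed $\nu_l$ tends to zero. The right side of (18) then tends to $1/2$.

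Let $c<\infty$, and assume inductively that $v_i=\pm e_i+o(1)$ for $i<j$. Unit vectors of $E'$ then have mass $o(1)$ on the first $j-1$ coordinates. Courant–Fischer gives $\nu_l\ge(1-o(1))\delta_{j+l-1}$, so for fixed $l$,
$$\nu_l=\delta_{j+l-1}+o(1).$$
By (8), $\delta_{j+1}-\delta_j$ has a positive limit. So (17) forces $v_j=\pm e_j+o(1)$, which continues the induction.

If $c=0$, then $\chi=0$, and (16) shows that step $j$ is certified.

If $0<c<\infty$, then $\nu_l-\nu_1\to(\alpha_j-\alpha_{j+l-1})/c$. Only coordinates below one affect $\Psi$, and the limit has finitely many of them. So (18) proves (c).

When $\alpha_j-\alpha_{j+1}>c$, step $j$ is eventually certified, by (16). When $\alpha_j-\alpha_{j+1}<c$, the limit in (18) is positive. Equality has probability zero. This proves (b).

### B.5 Cases II and III

Here $j=1$, $\kappa=k$ and $r=o(k)$. We compare unit vectors with one well-spread point of the relaxation.

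**Unit vectors in $E$ treat the groups unequally.** For a unit vector $x$, put
$$\phi(x)=\sum_i\Big||U_ix|^2-\frac1k\Big|=\max_{\varsigma\in\{\pm1\}^k}x^\top U^\top T(\Pi\varsigma)\,Ux .$$
Each $T(\Pi\varsigma)$ has trace zero, norm at most $2$, and squared Frobenius norm at most $M$. Repeat the proof of (12) with a union bound over $\varsigma$. For $\ell\in\{r,n\}$, it shows that w.h.p.
$$\phi\text{ is }O\big(\sqrt{(k+\ell)/M}\big)\text{-Lipschitz on the unit sphere of the first }\ell\text{ coordinates}.\tag{19}$$

For fixed $x$, write $Ux=\xi/|\xi|$, with Gaussian blocks $\xi^{(i)}\in\mathbb R^m$. Then
$$\phi(x)\ge|\xi|^{-2}\sum_{i\le k/2}\Big||\xi^{(2i)}|^2-|\xi^{(2i-1)}|^2\Big|.$$
The summands are independent, and each is $\Omega(\sqrt m)$ with probability at least $1/2$. So $\phi(x)=\Omega(m^{-1/2})$ except with probability $\exp(-\Omega(k))$.

A net of small constant mesh on the sphere of $E$ has $\exp(O(r))$ points. With (19), we get a constant $c_0\in(0,1)$ such that w.h.p.
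$$\phi(x)\ge c_0/\sqrt m\qquad\text{for all unit }x\in E.\tag{20}$$

**A mixture treats them almost equally.** Let $q=\lceil n^{0.05}\rceil$. Let $X$ be the multiple of $\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_q^{-1},0,\dots,0)$ with trace one. Then
$$\langle C_i,X\rangle=\lambda_*\|U_i^{(q)}\|_F^2/q,$$
where $U_i^{(q)}$ consists of the first $q$ columns of $U_i$, and $\lambda_*$ is the harmonic mean of $\lambda_1,\dots,\lambda_q$.

The norm $\|U_i^{(q)}\|_F$ is a 1-Lipschitz function of $U$ with mean square $q/k$. By concentration, w.h.p. it equals $\sqrt{q/k}+O(\sqrt{\log n/M})$ for all $i$. Hence
$$\langle C_i,X\rangle=\lambda_*/k+O\big(\sqrt{m\log n/q}\big)\qquad\text{for all }i.\tag{21}$$

**Case II.** By (9), $\langle D,X\rangle\le\delta_q=o(1)$. By (21) and $\rho/\theta\asymp M^{-1/2}$,
$$\langle W(t),X\rangle=(\rho/\theta)\sum_it_i\langle C_i,X\rangle=o(1)\,|t|.$$
So (11) and (14) show that the dual objective is at least $|t|^2-o(1)$ on $|t|\le2$. It is convex on $\mathbf 1^\perp$ and vanishes at $t=0$. Hence $\mathsf D_0\ge-o(1)$.

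If $\mathsf P_0\le-1$, we are done. Otherwise an optimal $v=x+y$ has bounded energy, so $|x|=1+o(1)$. Let $\varsigma$ attain the maximum that defines $\phi$ at the unit vector along $L^{1/2}x$, and put
$$t=-\frac{c_0}{2\sqrt k}\,\Pi\varsigma .$$
Then $|t|\le c_0/2$. Also $t\in\mathcal T$, because $\rho\|t\|_\infty\le\sqrt{k/n}\to0$.

By (20), $x^\top W(t)x\le-c_0^2/2+o(1)$. Now (13) gives $\mathsf P_0\le-c_0^2/4+o(1)$, so $\Gamma_1>0$.

**Case III.** By (9) and (21),
$$\min_i\langle C_i,X\rangle\ge\lambda_1/k-\sqrt m\,n^{-0.02}.$$
We claim that every unit vector $v$ satisfies
$$\min_iv^\top C_iv\le\lambda_1/k-\sqrt m\,n^{-3\eta}.$$

Put $\tilde v=\Lambda^{1/2}v/|\Lambda^{1/2}v|$. The numbers $|U_i\tilde v|^2-1/k$ sum to zero, so
$$\min_iv^\top C_iv\le\frac{v^\top\Lambda v}k\Big(1-\frac{\phi(\tilde v)}2\Big).$$
Let $y$ be the component of $v$ in $E^\perp$.

- Suppose $|y|\le n^{-\eta}$. Then $\tilde v$ lies within $O(n^{-\eta})$ of the sphere of $E$. The Lipschitz constant in (19) for $\ell=n$ is $O(n^{\eta/2}/\sqrt m)$, so (20) gives $\phi(\tilde v)\ge c_0/(2\sqrt m)$. Since $v^\top\Lambda v\asymp M$, the minimum is at most $\lambda_1/k-\Omega(\sqrt m)$.
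- Suppose $|y|>n^{-\eta}$. Then $r<n$, so $k\le n^{1+\eta/4}$ and $r\ge n^{1-5\eta/4}$. By (9),
$$\frac{\lambda_1-v^\top\Lambda v}k\gtrsim\sqrt{\frac{mn}k}\Big(\frac rn\Big)^{2/3}n^{-2\eta}\gg\sqrt m\,n^{-3\eta}.$$

This proves the claim. Together with (11), it gives
$$\Gamma_1\ge\sqrt m\,\big(n^{-3\eta}-n^{-0.02}-2n^{-1/7}\big)>0$$
for large $n$. This completes the proof of (a) and of the theorem. ∎

## References

[1] J. Alt, L. Erdős, T. Krüger, D. Schröder. Correlated random matrices: band rigidity and edge universality. *Ann. Probab.* 48, 2020. Numbering as in arXiv:1804.07744.

[2] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.

[3] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.

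[4] S. Burer, Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.* 181, 2020.

[5] G. Cipolloni, L. Erdős, J. Henheik. Eigenstate thermalisation at the edge for Wigner matrices. arXiv:2309.05488.

[6] G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev. Eigenvector decorrelation for random matrices. arXiv:2410.10718.

[7] H. Esfandiari, M. Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

[8] A. Fries, M. Reichstein, D. Blei, J. Peters. Worst-case low-rank approximations. arXiv:2603.11304.

[9] T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 2015.

[10] J. O. Lee, K. Schnelli. Edge universality for deformed Wigner matrices. *Rev. Math. Phys.* 27, 2015.

[11] A. Matakos, M. Ciaperoni, H. Mannila. Fair PCA, one component at a time. arXiv:2503.21563.

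[12] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[13] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 1991.

[14] J. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24, 2011.

[15] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.

[16] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

[17] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[18] A. L. Wang, F. Kılınç-Karzan. A geometric view of SDP exactness in QCQPs and its applications. arXiv:2011.07155.
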